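# Regionalized Assortment Planning: The Sharp Approximation Threshold for Large Store Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** In the regionalized assortment planning problem (APP), a retailer fills $m$ stores of capacity $K$ with unit size products. Some products form a common assortment carried by all stores, and the others are chosen store by store. Corsten, Hopf, Kasper, and Thielen proved that the APP is strongly NP-hard. We determine its approximability as a function of $K$, including the leading constant, when both $K$ and $m$ are part of the input.

There is an explicit constant $c^*\approx 0.1703$ with the following two properties. For every $c<c^*$, it is NP-hard to guarantee a fraction $1-c/\sqrt K$ of the optimal profit, even if all local profits are 0 or 1 and all common profits are equal. On the other hand, a deterministic polynomial-time algorithm obtains a fraction $1-c^*/\sqrt K-O(K^{-2/3})$ on every instance. The same constant describes the integrality gap of the natural linear relaxation.

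Our reduction also shows that, under the Satisfiability Hypothesis, the exponent 2 in the running time $2^{O(\varepsilon^{-2})}\cdot\mathrm{poly}$ of a recent $(1-\varepsilon)$-approximation scheme cannot be lowered.

## 1 Introduction

A retail chain can use a shelf position in two ways:

- It can reserve the position for the same product in all stores and benefit from economies of scale.
- It can let each store fill the position according to local demand.

The assortment planning problem (APP) of [8] asks for the most profitable combination of the two options. In that application, the capacity $K$ of a store is large. In this paper, we ask how much profit an efficient algorithm has to give up for large $K$, and we determine this loss up to a factor $1+o(1)$. Throughout, an algorithm has *ratio* $\alpha\le 1$ if it obtains at least $\alpha$ times the optimal profit.

### 1.1 Previous Work

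In [8], the authors show that the APP is strongly NP-hard, that ratio $1/2$ is achievable, and that the problem is polynomially solvable for fixed $K$.

If stores are read as scenarios, the APP becomes the two-stage *sell or hold problem* of He, Ahmed, and Nemhauser [13], who prove NP-hardness and obtain the ratio $\max\{1/2,K/n\}$ for $n$ products. In [10], that problem is shown to be polynomially solvable if each asset takes two values, and NP-hard for three values.

The closest work is by Zhou, Gu, Du, and Sun [19, Theorem 11]. By partial enumeration and rounding of the linear relaxation, they obtain ratio $1-\varepsilon$ in time $2^{O(\varepsilon^{-2})}$ times a polynomial. They also exclude a fully polynomial-time approximation scheme unless P = NP. That theorem neither identifies the best polynomial-time ratio for a given capacity nor shows that the exponent 2 is needed.

Losses of order $1/\sqrt K$ are familiar from rounding under a cardinality constraint (see, e.g., [2]). On the hardness side, [7] shows that it is NP-hard to distinguish set systems of discrepancy zero from those of discrepancy $\Omega(\sqrt n)$. We borrow from [7] the idea of turning many violated sparse equations into a deviation of square-root order on dense sets. Other standard techniques are credited where they are used.

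### 1.2 Our Contribution

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define

$$
\sigma(r):=r\sqrt{\frac{1-r}{1+r}},\qquad
c^*:=\sup_{0<r<1,\;t\in\mathbb R}\ \frac{\sigma(r)\,\varphi(t)}{1-r^2\,\Phi(t)}. \tag{1}
$$

Numerical evaluation gives $c^*\approx0.1703$, near $r=0.85$ and $t=0.5$. The proofs use only the definition.

We strengthen the hardness theorem of [8] by showing that ratio $1-c/\sqrt K$ is NP-hard to achieve for every $c<c^*$ (Theorem 1). We then give a deterministic polynomial-time algorithm with ratio $1-c^*/\sqrt K-O(K^{-2/3})$ (Theorem 2). Hence, unless P = NP, the approximation threshold of the APP is

$$
1-\frac{c^*+o(1)}{\sqrt K}\qquad (K\to\infty).
$$

Under the Satisfiability Hypothesis, beating the constant $c^*$ requires time almost exponential in $K$, and the exponent in the scheme of [19] is optimal (Corollary 1). Without any complexity assumption, $c^*$ is the leading constant of the integrality gap (Proposition 1 and Theorem 2).

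The exact constant requires an additional idea on each side. Our reduction forces every good common assortment in a no-instance to be spread almost evenly over many blocks of products, so that it performs no better than a random one. Our algorithm samples without replacement among products of equal fractional value. A concavity argument shows that the resulting variance is essentially no larger than in the evenly spread case.

## 2 Formulation of the APP and Its Relaxation

There are $n$ items (products) and $m$ stores of capacity $K$. Item $j$ earns $w_j\ge0$ in the common assortment and $v_{jk}\ge0$ in the local assortment of store $k$. All profits are rational. With $[n]=\{1,\dots,n\}$, the integer program of [8] is

$$
\begin{array}{lll}
\textbf{maximize} & \sum_{j} w_jx_j+\sum_{j,k}v_{jk}y_{jk}\\[2pt]
\textbf{subject to} & \sum_j (x_j+y_{jk})\le K & \forall k\in[m]\\
& x_j+y_{jk}\le1 & \forall j\in[n],\,k\in[m]\\
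& x_j,y_{jk}\in\{0,1\} & \forall j\in[n],\,k\in[m].
\end{array}
$$

Let OPT be its optimal value and LP the value of its linear relaxation. We assume $K\le n$, since otherwise both programs decompose by items and have the same value. For $|C|\le K$, let $f(C)$ be the best profit with common assortment $C$. We write $x(S)=\sum_{j\in S}x_j$ and $a^+=\max\{a,0\}$.

We first eliminate the variables $y_{jk}$. For each store, sort its local profits as $v_{(1)}\ge v_{(2)}\ge\cdots$, and let $S_i$ consist of the first $i$ items. Give $S_i$ the weight $v_{(i)}-v_{(i+1)}$ for $i<K$, and give $S_K$ the weight $v_{(K)}$. Let $\mathcal S$ be the family of these $mK$ sets, counted with multiplicity, and let $\lambda_S\ge 0$ be their weights. On $\mathcal P:=\{x\in[0,1]^n: x([n])\le K\}$, define

$$
g_S(x):=\min\{K-x([n]),\ |S|-x(S)\},\qquad g(x):=w^\top x+\sum_{S\in\mathcal S}\lambda_S\,g_S(x).
$$

**Lemma 1.** *We have $f(C)=g(\mathbf 1_C)$ and $\mathrm{LP}=\max_{x\in\mathcal P}g(x)$. In particular, $V:=\sum_S\lambda_S|S|=g(0)\le\mathrm{LP}$.*

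*Proof.* Fix $x\in\mathcal P$ and a store, and let $y$ be a feasible vector of local variables for this store. Its profit is at most $\sum_{i<K}\lambda_{S_i}y(S_i)+\lambda_{S_K}y([n])$. Moreover, $y(S_i)\le g_{S_i}(x)$ and $y([n])\le K-x([n])=g_{S_K}(x)$. Filling the remaining capacity greedily in sorted order uses only items of $S_K$ and makes all these bounds tight. The greedy vector is integral if $x$ is. □

Throughout, $G$ is a standard normal variable. By the Cauchy–Schwarz inequality, $\varphi(t)=\mathrm{Cov}(G,\mathbf 1_{G>t})\le\sqrt{\Phi(t)(1-\Phi(t))}$. Also,

$$
1-r^2\Phi(t)=(1-\Phi(t))+(1-r^2)\Phi(t)\ge2\sqrt{(1-r^2)\Phi(t)(1-\Phi(t))}.
$$

Thus, the quotient in (1) is at most $r/(2+2r)$, and $0<c^*\le1/4$.

We use two known facts from probability theory.

**(P1)** Suppose that a set has $a$ marked and $b$ unmarked elements, and that a uniformly random subset of size $p(a+b)$ is drawn. The number of marked elements drawn is distributed as a sum of independent Bernoulli variables [18]. If $a+b\ge2$, its variance is $p(1-p)ab/(a+b-1)$.

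**(P2)** Let $Z$ be a sum of independent centered variables of absolute value at most 1, with variance $\tau^2$. Then $|\mathbb E\psi(Z)-\mathbb E\psi(\tau G)|\le1$ for every 1-Lipschitz function $\psi$. This follows from the mean central limit theorem [12], which bounds the difference by $\tau^{-2}$ times the sum of the third absolute moments. Direct expansion also gives $\mathbb EZ^4\le\tau^2+3\tau^4$.

## 3 Computational Complexity of Approximating the APP

The size of a 3SAT formula is its number of variables plus its number of clauses. This section proves the following theorem.

**Theorem 1.** *Let $0<c<c^*$ be a constant. There is a deterministic polynomial-time reduction that maps a 3SAT formula of size $N$ to an instance of the APP and a number $F>0$ such that*

- *$\mathrm{OPT}=F$ if the formula is satisfiable, and*
- *$\mathrm{OPT}<(1-c/\sqrt K)\,F$ otherwise.*

*The instance satisfies $K\le N^{1+o(1)}$, $n\le2K$, $v_{jk}\in\{0,1\}$, and $w_1=\dots=w_n\in[m]$.*

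### 3.1 Two Auxiliary Results

We first construct a homogeneous linear system. For a satisfiable formula, it has a Boolean solution of mean $\rho$. For an unsatisfiable formula, all approximate solutions in the unit cube with mean close to $\rho$ are nearly constant. The construction combines the encoding of two-prover games as quadratic programs [5, 11], a biased long code (cf. [4]), and consistency constraints along expanders [16].

**Lemma 2.** *Let $\rho\in(0,1)$ be rational and let $\zeta\in(0,1)$. There are positive constants $\Delta,\Lambda$ and a polynomial-time reduction that maps a 3SAT formula of size $N$ to an integer matrix $A$ with $B\le N^{1+o(1)}$ columns, each of $\ell_1$-norm at most $\Delta$, such that the following holds.*

*(a) If the formula is satisfiable, some $u\in\{0,1\}^B$ has $Au=0$ and $\sum_bu_b=\rho B$.*

*(b) Otherwise, every $u\in[0,1]^B$ satisfies $\|u\|_2^2\le(\rho^2+\zeta)B+\Lambda\|Au\|_1$.*

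*Proof.* By the theorem of Moshkovitz and Raz [15], there are a constant $R$ and a polynomial-time reduction from 3SAT to the following Label Cover instances. An instance is a bipartite graph with edge set $E$, where $|E|\le N^{1+o(1)}$, together with maps $\pi_e:[R]\to[R]$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left endpoint to that of its right endpoint. For a satisfiable formula, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\zeta|E|/2$ edges.

Write $\rho=P/Q$ with positive integers $P<Q$. We may enlarge the alphabet by letting new left labels behave like an existing one. Hence, we can assume $Q(R+1)\le\zeta Q^R/2$.

For each edge $e$, we introduce

- variables $u_{e,a}$ for $a\in\{0,1,\dots,R\}$,
- variables $u_{e,\chi}$ for $\chi\in[Q]^R$, and
- $(Q-1)(R+1)$ padding variables that occur in no equation.

Thus, $B=|E|\,(Q^R+Q(R+1))$. The first equations are

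$$
u_{e,0}=\sum_{a\in[R]}u_{e,a},\qquad u_{e,\chi}=\sum_{a\in[R]:\,\chi_a\le P}u_{e,a}\quad\forall\chi\in[Q]^R. \tag{2}
$$

If $e$ has left endpoint $i$ and right endpoint $i'$, define vectors indexed by $[R]$ through

$$
\mu_{e,i}(a):=u_{e,a},\qquad \mu_{e,i'}(a'):=\sum_{a:\,\pi_e(a)=a'}u_{e,a}.
$$

For each vertex $i$, let $E_i$ be the set of incident edges. Construct a multigraph $H_i$ with vertex set $E_i$ and absolutely bounded degree in which every set $W$ with $|W|\le|E_i|/2$ is left by at least $|W|$ edges. Such expanders can be built in polynomial time (see [3]). The remaining equations are

$$
\mu_{e,i}=\mu_{e',i}\qquad\text{for every vertex $i$ and every edge $\{e,e'\}$ of }H_i. \tag{3}
$$

Let $A$ be the matrix of (2) and (3). Its column norms are bounded by a constant.

(a) Take a labeling that satisfies all edges. For each $e$, set $u_{e,0}=1$, set $u_{e,a}=1$ for the label $a$ of the left endpoint, and set the other $u_{e,a}$ to zero. Define $u_{e,\chi}$ by (2). Then all equations hold, and exactly a fraction $\rho$ of the variables $u_{e,\chi}$ equal 1. Setting $P(R+1)-2$ padding variables per edge to 1 and the others to 0 gives $\sum_bu_b=\rho B$.

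(b) Let $u\in[0,1]^B$ and $\varrho:=\|Au\|_1$. Let $\varrho_e$ be the total absolute residual of the equations (2) for $e$. In this part, implicit constants depend only on $Q$ and $R$.

The sum $s_e:=\sum_{a\in[R]}u_{e,a}$ is at most $\min\{R,1+\varrho_e\}$. For uniformly random $\chi$, the right-hand side of the second equation in (2) has second moment $\rho^2s_e^2+\rho(1-\rho)\sum_{a\in[R]}u_{e,a}^2$. Therefore,

$$
\sum_\chi u_{e,\chi}^2\le Q^R\Big(\rho^2+\sum_{a\in[R]}u_{e,a}^2\Big)+O(\varrho_e). \tag{4}
$$

For each nonisolated vertex $i$, let $\bar\nu_i$ be a coordinatewise median of the vectors $\mu_{e,i}$, $e\in E_i$. Apply the expansion of $H_i$ to the level sets above and below the median of each coordinate, and integrate over the level. This gives

$$
\sum_{e\in E_i}\|\mu_{e,i}-\bar\nu_i\|_1\le\sum_{\{e,e'\}\in H_i}\|\mu_{e,i}-\mu_{e',i}\|_1 .
$$

Put $\nu_i:=\bar\nu_i/\max\{1,\|\bar\nu_i\|_1\}$. Since $\|\mu_{e,i}\|_1=s_e\le1+\varrho_e$, we have $\|\nu_i-\bar\nu_i\|_1\le\|\mu_{e,i}-\bar\nu_i\|_1+\varrho_e$ for all $e\in E_i$. Hence,

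$$
\sum_i\sum_{e\in E_i}\|\mu_{e,i}-\nu_i\|_1=O(\varrho). \tag{5}
$$

Let $\Gamma_e(\mu,\mu'):=\sum_a\mu(a)\mu'(\pi_e(a))$. Label the vertices independently so that $i$ receives label $a$ with probability at least $\nu_i(a)$. An edge $e=(i,i')$ is then satisfied with probability at least $\Gamma_e(\nu_i,\nu_{i'})$, so these numbers sum to at most $\zeta|E|/2$. By nonnegativity, $\sum_{a\in[R]}u_{e,a}^2\le\Gamma_e(\mu_{e,i},\mu_{e,i'})$. As $\Gamma_e$ is bilinear and all its arguments are bounded, (5) yields

$$
\sum_e\sum_{a\in[R]}u_{e,a}^2\le\zeta|E|/2+O(\varrho).
$$

Summing (4) over $e$ and bounding all other variables by 1, we obtain

$$
\|u\|_2^2\le Q^R|E|(\rho^2+\zeta/2)+Q(R+1)|E|+O(\varrho)\le(\rho^2+\zeta)B+O(\varrho).\qquad\square
$$

Replacing $A$ by a block diagonal matrix of copies of $A$ preserves (a) and (b) with the same $\Delta$ and $\Lambda$. We may therefore assume that $B$ exceeds any given constant.

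To keep the number of stores polynomial, we need a central limit theorem under limited independence. Statements of this kind are well known (see [9] for quantitative results). The following version suffices.

**Lemma 3.** *For every $\eta>0$, there is an integer $L\ge2$ with the following property. Let $Z$ be a sum of $L$-wise independent centered variables of absolute value at most $M$, where $M>0$, and suppose that its standard deviation $\tau$ is at least $LM$. Then $|\mathbb E\psi(Z)-\mathbb E\psi(\tau G)|\le\eta\tau$ for every 1-Lipschitz function $\psi$.*

*Proof.* Otherwise, take a counterexample for each $L$ and let $Y_L=Z/\tau$. The first $L$ moments of $Y_L$ agree with those of the fully independent sum with the same marginals. That sum has mean 0, variance 1, and summands bounded by $1/L$. Its cumulant of any fixed order $i\ge3$ is therefore $O(L^{2-i})$. Thus, all moments of $Y_L$ converge to those of $G$, and $Y_L$ converges to $G$ in distribution. Since $\mathbb EY_L^2=1$, the sequence is uniformly integrable and also converges in the 1-Wasserstein distance. This is a contradiction. □

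For constants $L$ and $q$, one can construct in polynomial time a uniform sample space of size $B^{O(1)}$ carrying $B$ variables that are $L$-wise independent and uniform on a $q$-element set. For prime $q$, evaluate a random polynomial of degree less than $L$ at $B$ points of an extension field of $\mathbb F_q$ with at most $qB$ elements, and apply a nonzero linear functional. For composite $q$, take products.

### 3.2 The Reduction

*Proof of Theorem 1.* By (1) and continuity, there are rational numbers $r,\theta,\eta\in(0,1)$ such that, with $t:=\Phi^{-1}(\theta)$,

$$
(1-\eta)^2\,\sigma(r)\,(\varphi(t)-\eta)>c\,(1-\theta r^2). \tag{6}
$$

Set

$$
\theta_0:=\min\{\theta,1-\theta\},\qquad\rho:=\frac1{1+r},\qquad\zeta:=\frac{\eta\rho(1-\rho)}3 .
$$

Let $A,B,\Delta,\Lambda$ be given by Lemma 2, and let $L$ be given by Lemma 3. Choose a positive integer $M_0$ such that $rM_0$ and $\rho M_0$ are integers and $\min\{r,1-r\}M_0\ge\Delta$. Choose an integer

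$$
J\ge3\Delta M_0\left(\frac{\Lambda}{\eta\theta_0\zeta}\right)^2 \tag{7}
$$

and put $M:=JM_0$. Apart from $A$ and $B$, all these quantities are constants. We assume that $B$ is sufficiently large in terms of them.

The instance has $n=MB$ items, arranged in $B$ blocks of $M$ items, and capacity $K=\rho n$. Thus, $n=(1+r)K$. A store is described by the set $T$ of items with local profit 0, and all other items have local profit 1. We define two distributions of such sets.

- **Sampling stores.** In each block, $T$ contains a uniformly random subset of $rM$ items. The choices for the blocks are $L$-wise independent.
- **Testing stores.** Let $\xi$ be a vector of 4-wise independent uniform signs, one for each row of $A$. Identify each block with $\mathbb Z_M$ and choose $o\in\mathbb Z_M$ uniformly and independently of $\xi$. In block $b$, the set $T$ contains the cyclic interval that starts at $o$ and has length $rM+J(A^\top\xi)_b$. This length lies between 0 and $M$ by the choice of $M_0$.

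Both distributions have sample spaces of polynomial size. We list their outcomes with repetitions so that a uniformly random store is a testing store with probability $\eta$ and a sampling store otherwise. By further repetition, we make $(1-\theta r)m$ an integer, and we set $w_j:=(1-\theta r)m$ for all $j$. Under either distribution, every item belongs to $T$ with probability $r$.

Consider a common assortment $C$ with $|C|\le K$. Let $U:=[n]\setminus C$, and let $u_b$ be the fraction of block $b$ that lies in $U$. For a random store, define

$$
X:=|U\cap T|-rK,\qquad d:=\mathbb EX=r(|U|-K).
$$

Since $K-|C|=|U|-rK$, the local profit of the store is

$$
\min\{K-|C|,\ |U\setminus T|\}=|U|-rK-X^+ .
$$

Adding the common profit $(1-\theta r)m(n-|U|)$ to the local profits of all stores gives

$$
f(C)=F-m\,\mathbb E\,\ell(X),\qquad\text{where } F:=mK(1-\theta r^2)\text{ and }\ell(y):=y^+-\theta y. \tag{8}
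$$

The function $\ell$ is 1-Lipschitz and satisfies $\ell(y)\ge\theta_0|y|$. In particular, $\mathrm{OPT}\le F$. We also have $\ell(y)\ge y(\mathbf 1_{G>-t}-\theta)$ for all $y$, and $\Pr[G>-t]=\theta$. Hence, for all real $d$ and all $\tau\ge0$,

$$
\mathbb E\,\ell(d+\tau G)\ge\tau\varphi(t). \tag{9}
$$

First, let the formula be satisfiable. Take $u$ from Lemma 2(a), and let $U$ be the union of the blocks with $u_b=1$. Then $|U|=K$ and $|C|=rK\le K$. Every sampling store has $X=0$, and every testing store has $X=J\xi^\top Au=0$. By (8), $\mathrm{OPT}=F$.

Now let the formula be unsatisfiable, and let $C$ be any feasible common assortment. By (8), we have to show that

$$
\mathbb E\,\ell(X)>c\,(1-\theta r^2)\sqrt K. \tag{10}
$$

As $c<1$, the bound $\mathbb E\ell(X)\ge\sqrt K$ is sufficient. We distinguish three cases.

*Case 1: $|d|\ge\sqrt K/\theta_0$.* Then $\mathbb E\ell(X)\ge\theta_0|d|\ge\sqrt K$.

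*Case 2: $\Lambda\|Au\|_1\ge\zeta B$.* The matrix $A$ has at most $\Delta B$ nonzero rows, so $\|Au\|_2\ge(\zeta/\Lambda)\sqrt{B/\Delta}$. For a testing store, the conditional expectation of $X$ given $\xi$ is $Y:=d+J\xi^\top Au$. We apply the fourth moment method [6]. With $s:=J\|Au\|_2$, we have

$$
\mathbb EY^2=d^2+s^2,\qquad \mathbb EY^4\le d^4+6d^2s^2+3s^4\le3(\mathbb EY^2)^2 .
$$

Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge s/\sqrt3$. By Jensen's inequality and (7), the testing stores alone yield

$$
\mathbb E\,\ell(X)\ge\eta\theta_0\,\mathbb E|Y|\ge\frac{\eta\theta_0\zeta J}{\Lambda}\sqrt{\frac B{3\Delta}}\ge\sqrt{JM_0B}=\sqrt n\ge\sqrt K .
$$

*Case 3: neither of the above.* Then $\sum_bu_b=\rho B+d/(rM)\ge(\rho-\zeta)B$, since $|d|=O(\sqrt B)$ and $B$ is large. Lemma 2(b) gives $\|u\|_2^2\le(\rho^2+2\zeta)B$. Consequently,

$$
\sum_bu_b(1-u_b)\ge(\rho-\rho^2-3\zeta)B=(1-\eta)\rho(1-\rho)B .
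$$

For a sampling store, $X-d$ is a sum of $L$-wise independent centered variables bounded by $M$, one for each block. By (P1), its variance $\tau^2$ satisfies

$$
\tau^2\ge r(1-r)M\sum_bu_b(1-u_b)\ge(1-\eta)\,r(1-r)\rho(1-\rho)\,n=(1-\eta)\,\sigma(r)^2K .
$$

For large $B$, we have $\tau\ge LM$. By Lemma 3 and (9), the sampling stores alone yield

$$
\mathbb E\,\ell(X)\ge(1-\eta)\,\tau\,(\varphi(t)-\eta)\ge(1-\eta)^2\sigma(r)(\varphi(t)-\eta)\sqrt K .
$$

Together with (6), this proves (10). □

### 3.3 Running Times and the Integrality Gap

The *Satisfiability Hypothesis* of Stearns and Hunt [17] is equivalent to the statement that, for every $\gamma>0$, 3SAT on formulas of size $N$ has no deterministic $2^{O(N^{1-\gamma})}$-time algorithm [14, Lemma 2.1]. It is consistent with the recent slightly subexponential algorithms for 3SAT discussed in [14]. Let $|I|$ denote the encoding length of an APP instance.

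**Corollary 1.** *Let $0<c<c^*$ and $0<\gamma<1$ be constants. The following statements hold for deterministic algorithms, even for 0/1 local profits and equal common profits.*

*(a) Unless P = NP, no polynomial-time algorithm has ratio $1-c/\sqrt K$.*

*(b) Under the Satisfiability Hypothesis, no algorithm has this ratio in time $|I|^{O(K^{1-\gamma})}$.*

*(c) Under the Satisfiability Hypothesis, no approximation scheme has ratio $1-\varepsilon$ in time $|I|^{O(\varepsilon^{-2+\gamma})}$. In particular, none runs in time $2^{O(\varepsilon^{-2+\gamma})}|I|^{O(1)}$.*

*Proof.* By increasing $c$ slightly, we may assume that it is rational. On the instances of Theorem 1, an algorithm with ratio $1-c/\sqrt K$ obtains profit at least $(1-c/\sqrt K)F$ exactly when the formula is satisfiable. This proves (a). Since $|I|=N^{O(1)}$ and $K\le N^{1+o(1)}$, the running time in (b) is at most $2^{N^{1-\gamma+o(1)}}$, which proves (b). Part (c) follows from (b) by taking $\varepsilon=c/\lceil\sqrt K\rceil$. □

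A simpler form of the construction gives an unconditional bound.

**Proposition 1.** *For every $0<c<c^*$, there are instances with arbitrarily large $K$ and $\mathrm{OPT}<(1-c/\sqrt K)\,\mathrm{LP}$.*

*Proof.* Take $r,\theta,t,\theta_0$ as in Section 3.2. Choose $K$ such that $n=(1+r)K$ and $rn$ are integers. Introduce one store for each set $T$ of $rn$ items, and put $w_j=(1-\theta r)m$. Then (8) holds. Set $x_j=r/(1+r)$ for all $j$, and set $y_{jk}=1/(1+r)$ if $v_{jk}=1$ and $y_{jk}=0$ otherwise. This fractional solution is feasible and has value $F$.

For an integral solution with $|d|\ge\sqrt K/\theta_0$, we again have $\mathbb E\ell(X)\ge\sqrt K$. Otherwise, $|U|=K+O(\sqrt K)$, and $X$ has variance $(1+o(1))\sigma(r)^2K$ by (P1). Then (P1), (P2), and (9) give $\mathbb E\ell(X)\ge(1-o(1))\sigma(r)\varphi(t)\sqrt K$. Hence, (10) holds for large $K$. □

## 4 A Matching Algorithm

We now show that the constant in Theorem 1 is best possible unless P = NP.

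**Theorem 2.** *There is a deterministic polynomial-time algorithm that, for every instance of the APP, computes a feasible solution of profit at least*

$$
\Big(1-\frac{c^*}{\sqrt K}-O(K^{-2/3})\Big)\,\mathrm{LP}.
$$

*The implicit constant is absolute.*

We may assume that $K$ exceeds a suitable absolute constant, since the bound is vacuous otherwise. The algorithm first rounds an optimal fractional solution to one with few distinct values. It then scales this solution down and samples within each class of equal values.

### 4.1 Rounding to a Grid

The first step uses pipage rounding [1] with a quadratic potential.

**Lemma 4.** *Let $K\ge4$ and let $D$ be a positive integer. In polynomial time, one can compute $z\in\mathcal P$ whose coordinates are multiples of $1/D$ and that satisfies $g(z)\ge\big(1-O(1/(D\sqrt K))\big)\mathrm{LP}$.*

*Proof.* Solve the linear relaxation to obtain $x\in\mathcal P$ with $g(x)=\mathrm{LP}$. Put $\alpha:=1/(D\lfloor\sqrt K\rfloor)$ and $x':=(1-\alpha)x$. Note that $\alpha K\ge2/D$. For each $j$, choose consecutive multiples $l_j<l'_j$ of $1/D$ in $[0,1]$ with $l_j\le x'_j\le l'_j$.

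Consider $z$ in the box $\prod_j[l_j,l'_j]$ with $z([n])\le x'([n])+1/D$. Such a vector lies in $\mathcal P$. Write $d_S:=z(S)-x'(S)$. Using $\min\{a,y\}\ge y-y^2/(4a)$ for $a>0$, we get

$$
g_S(z)-(1-\alpha)g_S(x)\ge\min\{\alpha K-1/D,\ \alpha|S|-d_S\}\ge\min\{\alpha K/2,\,-d_S\}\ge-d_S-\frac{d_S^2}{2\alpha K}.
$$

Therefore, $g(z)\ge(1-\alpha)\mathrm{LP}+\Psi(z)$, where

$$
\Psi(z):=w^\top(z-x')-\sum_S\lambda_S\left(d_S+\frac{d_S^2+\sum_{j\in S}(z_j-l_j)(l'_j-z_j)}{2\alpha K}\right).
$$

In $\Psi$, the terms $z_j^2$ cancel, and each product $z_iz_j$ with $i\ne j$ has a nonpositive coefficient. Thus, $\Psi$ is affine in each coordinate. It is convex along every line that raises one coordinate and lowers another by the same amount.

Start at $z=x'$. While two coordinates are interior to their intervals, move along the corresponding line to the better of its two endpoints in the box. If one interior coordinate remains, move it to the better end of its interval. This takes at most $n$ steps, never decreases $\Psi$, and increases $z([n])$ by at most $1/D$. All coordinates remain multiples of a common denominator's reciprocal, so their encoding length stays polynomial. The final vector satisfies

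$$
\Psi(z)\ge\Psi(x')\ge-\frac{V}{8\alpha KD^2}.
$$

The claim follows from $V\le\mathrm{LP}$. □

### 4.2 Stratified Sampling

Let $z\in\mathcal P$ have coordinates that are multiples of $1/D$, and let $D/K\le\delta\le1$. For $i\in[D]$, define

$$
N_i:=\{j:z_j=i/D\},\qquad n_i:=|N_i|,\qquad p_i:=(1-\delta)\,i/D .
$$

Empty classes are ignored. Independently for each class, choose a count $\kappa_i\in\{\lfloor p_in_i\rfloor,\lceil p_in_i\rceil\}$ with mean $p_in_i$, and then a uniformly random subset of $N_i$ of size $\kappa_i$. Let $C$ be the union of these subsets. Then

$$
\Pr[j\in C]=(1-\delta)z_j\qquad\text{and}\qquad|C|\le(1-\delta)z([n])+D\le K. \tag{11}
$$

The variance of this procedure is controlled by the function

$$
h(a,\beta):=\frac{a\beta}{(\sqrt\beta+\sqrt{a+\beta})^2}\quad(a,\beta\ge0),\qquad h(0,0):=0.
$$

It is linked to (1) by the identity $h((1-r^2)K,\,r^2K)=\sigma(r)^2K$.

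**Lemma 5.** *(a) If $a,b\ge0$, $a+b>0$, and $p\in[0,1]$, then $p(1-p)\frac{ab}{a+b}\le h(a,pb)$.*

*(b) The function $h$ is superadditive and nondecreasing in both arguments. Moreover, $h(a,\beta+y)\le h(a,\beta)+y$ for $y\ge0$.*

*Proof.* (a) We may assume $a,b>0$ and $0<p<1$. With $\beta=pb$, the left-hand side equals

$$
a\beta\Big/\Big(\frac\beta p+\frac{a+\beta}{1-p}\Big).
$$

By the Cauchy–Schwarz inequality, the denominator is at least $(\sqrt\beta+\sqrt{a+\beta})^2$.

(b) We have $h(a,\beta)=(a+\beta)\,H\big(\beta/(a+\beta)\big)$, where $H(r^2)=\sigma(r)^2$ for $r\in[0,1]$. Differentiation gives

$$
H'(r^2)=\frac{1-r-r^2}{(1+r)^2},\qquad\frac{d}{dr}\,\frac{1-r-r^2}{(1+r)^2}=-\frac{3+r}{(1+r)^3}<0 .
$$

Hence, $H$ is concave, and $h$ is concave and positively homogeneous. It follows that $h$ is superadditive and, being nonnegative, nondecreasing. Finally, concavity in the second argument and $h(a,0)=0$ give $h(a,\beta+y)-h(a,\beta)\le h(a,y)\le y$. □

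The next lemma shows that scaling down by $\delta=c^*/\sqrt K$ pays for the fluctuations on every set, up to an error of lower order.

**Lemma 6.** *Let $K$ be sufficiently large, $D\le2K^{1/6}$, and $c^*/\sqrt K\le\delta\le1$. Then every set $S$ with $1\le|S|\le K$ satisfies*

$$
\mathbb E\,g_S(\mathbf 1_C)\ge(1-\delta)\,g_S(z)-O(|S|\,K^{-2/3}),
$$

*with an absolute implicit constant.*

*Proof.* Put $s:=|S|$, $q:=(1-\delta)g_S(z)$, and $s_0:=(c^*)^4/512$. For large $K$, we have $D\le\delta K/4$. Recall that $g_S(\mathbf 1_C)=\min\{K-|C|,|S\setminus C|\}$. By (11),

$$
K-|C|\ge q+\delta K-D\qquad\text{and}\qquad\mathbb E|S\setminus C|\ge q+\delta s. \tag{12}
$$

Let $\mu$ be the conditional expectation of $|S\setminus C|$ given the counts $\kappa_i$, and let $Z:=|S\setminus C|-\mu$. By (P1), conditionally on the counts, $|S\cap C|$ is distributed as a sum of independent Bernoulli variables with mean at most $s$. Thus, (P2) applies conditionally to $Z$, and its conditional variance $\tau^2$ is at most $s$.

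*Small sets: $s\le s_0K$.* The variable $\mu-\mathbb E\mu$ is a sum of at most $s$ independent centered variables bounded by 1, one for each class that meets $S$. By (P2), both this variable and $Z$ have fourth moment at most $4s^2$. Their sum $Y:=|S\setminus C|-\mathbb E|S\setminus C|$ therefore satisfies $\mathbb EY^4\le64s^2$. Since $\delta(K-s)-D\ge\delta K/2$, (12) gives

$$
g_S(\mathbf 1_C)\ge q+\delta s+\min\{\delta K/2,\,Y\}\ge q+\delta s+Y-\frac{Y^4}{(\delta K/2)^3}.
$$

Taking expectations and using $\delta^4K^3\ge(c^*)^4K$, we obtain

$$
\mathbb E\,g_S(\mathbf 1_C)\ge q+\delta s\Big(1-\frac{512\,s}{\delta^4K^3}\Big)\ge q .
$$

*Large sets: $s>s_0K$.* It suffices to prove the lower bound $q-O(K^{1/3})$ for every choice of the counts. We fix the counts, and all expectations below are conditional on them. Now $|C|$ is constant, and (12) gives $\mu\ge q+\delta s-D$. Let $\beta:=\mathbb E|C\setminus S|$. From $|S\setminus C|=s-|C|+|C\setminus S|$, we get

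$$
y:=\mu-(K-|C|)=\beta-(K-s).
$$

If $y>K^{2/3}$, then

$$
\mathbb E\,g_S(\mathbf 1_C)=K-|C|-\mathbb E(-Z-y)^+\ge q-\frac{\tau^2}{4y}\ge q-K^{1/3}.
$$

It remains to treat $y\le K^{2/3}$. Write $a_i:=|N_i\cap S|$, $b_i:=|N_i\setminus S|$, and $\hat p_i:=\kappa_i/n_i$. Then $\sum_ia_i\le s$ and $\sum_i\hat p_ib_i=\beta$. In the variance formula of (P1), replacing the denominator $n_i-1$ by $n_i$ changes the value by at most 1. Classes of size one have conditional variance zero. Hence, Lemma 5 yields

$$
\tau^2\le D+\sum_i\hat p_i(1-\hat p_i)\frac{a_ib_i}{a_i+b_i}\le D+\sum_ih(a_i,\hat p_ib_i)\le D+h(s,\beta)\le D+h(s,K-s)+K^{2/3}.
$$

Define $r\in[0,1)$ by $s=(1-r^2)K$. Then $\tau\le\sigma(r)\sqrt K+O(K^{1/3})$. By (12), the bound on $\mu$, and (P2),

$$
\mathbb E\,g_S(\mathbf 1_C)\ge q-D+\mathbb E\min\{\delta K,\ \delta s+Z\}\ge q-D-1+\mathbb E\min\{\delta K,\ \delta s+\tau G\}.
$$

The last expectation is nondecreasing in $\delta$. As a function of $\tau$, it is even, concave, and 1-Lipschitz, and so it is nonincreasing for $\tau\ge0$. It follows that

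$$
\mathbb E\,g_S(\mathbf 1_C)\ge q-O(K^{1/3})+\sqrt K\;\mathbb E\min\{c^*,\ c^*(1-r^2)+\sigma(r)G\}.
$$

For $r=0$, the expectation on the right is $c^*$. For $r>0$, put $t:=c^*r^2/\sigma(r)$. The expectation then equals

$$
c^*-\mathbb E\big(c^*r^2-\sigma(r)G\big)^+=c^*\big(1-r^2\Phi(t)\big)-\sigma(r)\varphi(t),
$$

which is nonnegative by (1). □

### 4.3 The Deterministic Algorithm

The algorithm tries all relevant values of $\delta$, so it does not need to compute $c^*$.

**Algorithm 1** Stratified rounding for the APP

1. Set $D:=\lceil K^{1/6}\rceil$ and compute $z$ as in Lemma 4.
2. For each $\delta\in\{D/K,(D+1)/K,\dots,1\}$, consider the random set $C$ of Section 4.2. Fix the counts $\kappa_i$ one at a time, and then decide the membership of the items one at a time. In each step, choose an outcome of positive probability that maximizes the conditional expectation of $f(C)$.
3. Take the best set $C$ found, and complete each store with its $K-|C|$ most profitable items outside $C$.

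*Proof of Theorem 2.* All sets produced are feasible by (11).

At every point of Step 2, the classes are conditionally independent. For each class and each $S\in\mathcal S$, the joint distribution of $|C\cap N_i|$ and $|C\cap N_i\cap S|$ is explicit: there are at most two possible counts, and given the count, the second variable is a shifted hypergeometric variable. Convolution over the classes gives the exact joint distribution of $|C|$ and $|C\cap S|$ in polynomial time. The conditional inclusion probabilities of the items are explicit as well. By Lemma 1, all conditional expectations of $f(C)$ can thus be computed in polynomial time.

For each $\delta$, the set found has profit at least $\mathbb Ef(C)$. For large $K$, the value $\delta=\lceil c^*\sqrt K\rceil/K$ is among those tried. For this value, (11) and Lemmas 1, 4, and 6 give

$$
\mathbb Ef(C)\ge(1-\delta)\,g(z)-O(K^{-2/3})\,V\ge\Big(1-\frac{c^*}{\sqrt K}-O(K^{-2/3})\Big)\mathrm{LP}.\qquad\square
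$$

Theorem 2 also holds for individual capacities $K_k\le n$, with $K:=\min_kK_k$. For this extension, define the sets of store $k$ and their functions $g_S$ with $K_k$ in place of $K$. The proof of Lemma 4 is unchanged because $\alpha K_k\ge\alpha K$. Lemma 6 applies to store $k$ with capacity $K_k$, since $D\le2K_k^{1/6}$ and $\delta\ge c^*/\sqrt{K_k}$.

## 5 Conclusion

We have shown that, unless P = NP, the best worst-case relative loss of a polynomial-time algorithm for the APP is $(c^*+o(1))/\sqrt K$, and that the natural linear relaxation suffices to attain it. Under the Satisfiability Hypothesis, the constant cannot be improved even in time $2^{K^{1-\gamma}}$ times a polynomial, for any fixed $\gamma>0$.

These statements are asymptotic. The constant in our error term $O(K^{-2/3})$ is large, and we have not determined the true second-order term. Our reduction also uses polynomially many stores, with a degree that depends on $c$. It would be interesting to determine the threshold when the number of stores is much smaller than the capacity.

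## References

1. Ageev, A.A., Sviridenko, M.I.: Pipage rounding: A new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. **8**, pp. 307-328 (2004)
2. Alaei, S.: Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. SIAM J. Comput. **43**, pp. 930-972 (2014)
3. Arora, S., Barak, B.: Computational Complexity: A Modern Approach. Cambridge University Press (2009)
4. Bellare, M., Goldreich, O., Sudan, M.: Free bits, PCPs, and nonapproximability – towards tight results. SIAM J. Comput. **27**, pp. 804-915 (1998)
5. Bellare, M., Rogaway, P.: The complexity of approximating a nonlinear program. Math. Program. **69**, pp. 429-441 (1995)
6. Berger, B.: The fourth moment method. SIAM J. Comput. **26**, pp. 1188-1207 (1997)
7. Charikar, M., Newman, A., Nikolov, A.: Tight hardness results for minimizing discrepancy. In: Proc. SODA, pp. 1607-1614 (2011)
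8. Corsten, H., Hopf, M., Kasper, B., Thielen, C.: Regionalized assortment planning for multiple chain stores: Complexity, approximability, and solution methods. Working paper, University of Kaiserslautern (2016)
9. Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R.A., Viola, E.: Bounded independence fools halfspaces. SIAM J. Comput. **39**, pp. 3441-3462 (2010)
10. Du, Y.: The discrete sell or hold problem with constraints on asset values. arXiv:1407.6131 (2014)
11. Feige, U., Lovász, L.: Two-prover one-round proof systems: Their power and their problems. In: Proc. STOC, pp. 733-744 (1992)
12. Goldstein, L.: Bounds on the constant in the mean central limit theorem. Ann. Probab. **38**, pp. 1672-1689 (2010)
13. He, Q., Ahmed, S., Nemhauser, G.L.: Sell or hold: A simple two-stage stochastic combinatorial optimization problem. Oper. Res. Lett. **40**, pp. 69-73 (2012)
14. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
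15. Moshkovitz, D., Raz, R.: Two-query PCP with subconstant error. J. ACM **57**, Article 29 (2010)
16. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. **43**, pp. 425-440 (1991)
17. Stearns, R.E., Hunt III, H.B.: Power indices and easier hard problems. Math. Syst. Theory **23**, pp. 209-225 (1990)
18. Vatutin, V.A., Mikhailov, V.G.: Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl. **27**, pp. 734-743 (1983)
19. Zhou, Y., Gu, Y., Du, D., Sun, H.: Two-stage matroid selection under distributional ambiguity and tail risk. arXiv:2612.43634 (2027)
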